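# A Short Proof of the Limit Theorem for Two Conditional Distribution Estimators

Claude

*Autonomous unpublished manuscript*

Hall, Wolff, and Yao stated first-order expansions for the local logistic and adjusted Nadaraya–Watson estimators of a conditional distribution function, for stationary, absolutely regular data with a scalar predictor. We give a short treatment of both estimators under their conditions. Each is a kernel average with nonrandom weights plus a quadratic remainder, and the remainder is so small that the crudest variance bound disposes of it. This yields a normal approximation with an explicit, bandwidth-dependent mean and variance. The published constants follow for the adjusted estimator and for all even orders, provided that design points do not cluster, as the original proof tacitly assumes. Examples show that the published variance can fail without such an assumption, and that the published bias can fail for odd orders. We correct the latter when the design density is differentiable at the point of estimation.

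KEY WORDS: Absolutely regular; Asymptotic normality; Conditional distribution; Empirical likelihood; Local logistic methods; Nadaraya–Watson estimator.

## 1. INTRODUCTION

A local polynomial estimator of a conditional probability may take values outside $[0,1]$. Hall, Wolff, and Yao (1999), henceforth HWY, proposed two remedies: a logistic curve fitted by local least squares, and a reweighted Nadaraya–Watson estimator. Their Theorem 1 describes the bias and the asymptotically normal error of each.

HWY write out a proof for the logistic estimator of even order. They freeze a Taylor remainder at the estimated parameter, which produces an auxiliary criterion and an auxiliary estimator. They analyze that estimator using two lemmas from an unpublished manuscript, a central limit theorem for mixing sequences, and Yoshihara's inequality. They then compare the two criteria to return to the original estimator. Consistency is asserted without proof, and the arguments for odd orders and for the second estimator are omitted.

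The closest later work is that of Cai (2002), who proved asymptotic normality of the second estimator for strongly mixing data. Cai also covered boundary points, which are not considered here. Kato (2012) applied that estimator to conditional expected shortfall. Related theory was developed by Masry and Fan (1997) for local polynomials under mixing, and by Gozalo and Linton (2000) for local nonlinear least squares. We know of no other proof for the logistic estimator under the conditions of HWY.

Our simplification is to linearize each estimator using population quantities *at the current bandwidth* $h$, rather than their limits. The remainder is then of the order of the square of the estimation error. Consequently it is enough to know that kernel averages fluctuate by $O_p(n^{-1/2}h^{-1})$, a bound that uses only boundedness of the summands. Its square is negligible, because the conditions of HWY force $nh^3\to\infty$. The same bound controls the discarded blocks in the central limit argument.

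Thus no auxiliary estimator is needed, and no kernel-specific covariance calculation enters until the variance constant is evaluated. The only result on dependent variables that we quote is the covariance inequality for bounded variables. Existence and consistency of the global least squares minimizer are proved along the way.

The individual devices are classical. The consistency proof compactifies the parameter space in the manner of Wald (1949). The expansion of the score is that of Cramér (1946), with parameters rescaled as in Fan, Heckman, and Wand (1995). The form of the adjusted weights comes from Owen (1988) and HWY, and the blocking method from Bernstein (1927).

The theorem cannot be proved exactly as printed, because its variance constant and its odd-order bias constant can both be wrong under its hypotheses. We therefore prove an expansion that holds under exactly those hypotheses, and that reduces to the printed one whenever the latter is true.

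Section 2 defines the estimators. Section 3 states the results and relates them to the printed theorem. The proofs are in the Appendix.

## 2. METHODOLOGY

Let $\{(X_i,Y_i)\}$ be a strictly stationary sequence in $\mathbb R^2$, let $f$ be the density of $X_i$, and let $\pi(y|x)=\Pr(Y_i\le y\mid X_i=x)$. Fix $x$ and $y$. Given a kernel $K$ and a bandwidth $h$, put
$$
P(t)=\pi(y|x+t),\qquad \pi_0=P(0),\qquad U_i=(X_i-x)/h,\qquad Z_i=I(Y_i\le y).
$$

### 2.1 Local Logistic Estimator

Let $r\ge2$, $v(u)=(1,u,\ldots,u^{r-1})^T$, $\Lambda(s)=e^s/(1+e^s)$, and $L(t,\theta)=\Lambda\{\theta^Tv(t)\}$. The estimator is $\hat\pi=L(0,\hat\theta)$, where $\hat\theta$ is any measurable choice of minimizer, over all of $\mathbb R^r$, of
$$
\sum_{i=1}^n\{Z_i-L(X_i-x,\theta)\}^2K(U_i). \tag{1}
$$
Let $\theta^0$ be the coefficient vector of the Taylor polynomial of degree $r-1$ of $\Lambda^{-1}\{P(t)\}$ at $0$. For this estimator we write $\ell(t)=L(t,\theta^0)$.

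### 2.2 Adjusted Nadaraya–Watson Estimator

Let $p_1,\ldots,p_n$ maximize $\prod_ip_i$ subject to $p_i\ge0$, $\sum_ip_i=1$, and $\sum_ip_iU_iK(U_i)=0$. The estimator is
$$
\tilde\pi=\sum_{i=1}^np_iK(U_i)Z_i\Big/\sum_{i=1}^np_iK(U_i). \tag{2}
$$
For this estimator we take $r=2$ and write $\ell(t)=\pi_0+P'(0)t$.

## 3. THEORETICAL PROPERTIES

Let $\check\pi$ denote either estimator. Put $r_1=r$ for even $r$ and $r_1=r+1$ for odd $r$. The conditions of HWY are as follows.

**C1.** The density $f$ is positive and continuous at $x$, $0<\pi_0<1$, and $P$ is $r_1$ times continuously differentiable near $0$.

**C2.** $K$ is a Lipschitz, symmetric probability density with compact support.

**C3.** With $\mathcal F_i^j$ the $\sigma$-field generated by observations $i$ to $j$, the coefficients
$$
\beta(j)=\sup_{i\ge1}E\Big\{\sup_{A\in\mathcal F_{i+j}^\infty}|\Pr(A\mid\mathcal F_1^i)-\Pr(A)|\Big\}
$$
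satisfy $\sum_jj^2\beta(j)^{\delta/(1+\delta)}<\infty$ for some $\delta\in[0,1)$, where $0^0=0$.

**C4.** $h\to0$ and $\liminf nh^{2r}>0$.

One further condition is used, only to evaluate the limiting variance.

**C5.** $\chi(t)\equiv\sup_{j\ge1}\Pr(|X_1-x|\le t,\ |X_{1+j}-x|\le t)=o(t^{5/4})$ as $t\downarrow0$.

*Remark 1: The Role of C5.* We have $\chi(t)=O(t^2)$ for independent data, and whenever the pairs $(X_1,X_{1+j})$ have uniformly bounded densities near $(x,x)$. HWY use this stronger property implicitly. The factor $h^{(1-\delta)/(1+\delta)}=h^{-1}(h^2)^{1/(1+\delta)}$ in their covariance bound is what Yoshihara's inequality gives when $\chi(h)=O(h^2)$.

Put $D=P-\ell$ and $d_j=D^{(j)}(0)/j!$. For both estimators, $D(t)=d_rt^r+o(|t|^r)$. With $e_1=(1,0,\ldots,0)^T$, define
$$
S=\int vv^TK,\qquad k(u)=e_1^TS^{-1}v(u),\qquad m_j=\int u^jk(u)K(u)\,du,
$$
$$
\sigma^2=\frac{\pi_0(1-\pi_0)}{f(x)}\int k^2K^2 .
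$$
When $r=2$ we have $k\equiv1$. In this notation, both parts of Theorem 1 of HWY assert that
$$
\check\pi-\pi_0=(nh)^{-1/2}\sigma N_n+h^{r_1}\mu+o_p\{h^{r_1}+(nh)^{-1/2}\}, \tag{3}
$$
with $\mu=(r_1!/r!)\,d_{r_1}m_{r_1}$. Here and below $N_n$ is a standard normal variable, defined if necessary with the help of an auxiliary randomization.

**Theorem 1.** *Assume C1–C4, with $r\ge2$ for $\hat\pi$ and $r=2$ for $\tilde\pi$. Then $\check\pi$ exists with probability tending to 1. There are nonrandom functions $\omega_n$, given by (A.6) and (A.7) and converging to $k/f(x)$ uniformly on the support of $K$, with the following property. Put $\xi_i=K(U_i)\omega_n(U_i)\{Z_i-\pi(y|X_i)\}$, $\gamma_j=E(\xi_1\xi_{1+j})$, and*
$$
\sigma_n^2=h^{-1}\Big(\gamma_0+2\sum_{j\ge1}\gamma_j\Big),\qquad b_n=\int\omega_n(u)D(hu)f(x+hu)K(u)\,du. \tag{4}
$$
*Then*
$$
\check\pi-\pi_0=(nh)^{-1/2}\sigma_nN_n+b_n+o_p\{h^{r_1}+(1+\sigma_n)(nh)^{-1/2}\}. \tag{5}
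$$

**Corollary 1.** *Assume C1–C5.*

*a. For $\tilde\pi$, and for $\hat\pi$ with even $r$, expansion (3) holds with the published constant $\mu=d_rm_r$.*

*b. For $\hat\pi$ with odd $r\ge3$, if $f$ is differentiable at $x$, then (3) holds with*
$$
\mu=m_{r+1}\left[d_{r+1}+d_r\left\{\frac{f'(x)}{f(x)}+\frac{(1-2\pi_0)P'(0)}{\pi_0(1-\pi_0)}\right\}\right]. \tag{6}
$$

*Remark 2: Comparison With the Published Statement.* Put $t_n=h^{r_1}+(nh)^{-1/2}$. Under C1–C4, expansion (3) holds for a given $\mu$ if and only if
$$
\Delta_n\equiv(nh)^{-1/2}|\sigma_n-\sigma|+|b_n-h^{r_1}\mu|=o(t_n). \tag{7}
$$
Sufficiency is immediate from (5). For necessity, divide (3) and (5) by $t_n+\Delta_n$. The four coefficients become bounded and both remainders become $o_p(1)$. Along any subsequence on which the coefficients converge, the two normal limits must coincide. Hence $\Delta_n=o(t_n+\Delta_n)$, which is (7). Thus (5) reduces to the published statement in every case where that statement is true.

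*Remark 3: Condition C5 Cannot Simply Be Dropped.* Take iid pairs $(X_j',Y_j')$ satisfying C1 and, independently, iid variables $B_i$ uniform on $\{0,1\}$. The sequence $(X_i,Y_i)=(X'_{i+B_i},Y'_{i+B_i})$ is stationary and 1-dependent, so C3 holds. Adjacent observations are the same pair with probability $1/4$, and are otherwise independent. Hence $\gamma_1=\gamma_0/4$ and $\sigma_n^2\to\frac32\sigma^2$. With $h=n^{-1/(2r_1+1)}$, condition C4 holds but (7) fails, for both estimators.

*Remark 4: Odd Orders.* Take independent data, $r=3$, $h=n^{-1/9}$, $f'(x)\ne0$, and $P(t)=\frac12+t^3$ near $0$. Then $\ell\equiv\frac12$, $d_3=1$, and $d_4=0$, so the published constant is $0$. However, (6) equals $m_4f'(x)/f(x)$. Writing $\kappa_j=\int u^jK$, the Cauchy–Schwarz inequality gives
$$
m_4=(\kappa_4^2-\kappa_2\kappa_6)/(\kappa_4-\kappa_2^2)<0 .
$$
So the published expansion fails here. A term in $f'/f$ is familiar from local polynomials of even degree (Ruppert and Wand 1994).

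## APPENDIX: PROOFS

Sections A.1–A.4 prove Theorem 1, and Section A.5 proves Corollary 1. Constants $C$ do not depend on $n$.

### A.1 A Crude Variance Bound

Condition C3 gives $\sum j^2\beta(j)^{1/2}<\infty$. Because $\beta$ is nonincreasing, $\beta(j)=O(j^{-6})$. We use the following inequality of Ibragimov (1962). If $V_1$ and $V_2$ have modulus at most 1 and are measurable with respect to $\mathcal F_1^i$ and $\mathcal F_{i+j}^\infty$, respectively, then
$$
|E(V_1V_2)-EV_1\,EV_2|\le16\beta(j). \tag{A.1}
$$
(The constant is 4 for real variables, and the complex case follows by taking real and imaginary parts.) Summing covariances, for any bounded $g$ and finite index set $\mathcal I$,
$$
\operatorname{var}\sum_{i\in\mathcal I}g(X_i,Y_i)\le C|\mathcal I|\sup g^2. \tag{A.2}
$$

Define a random measure $Q_n$ on the compact set $\operatorname{supp}K\times\{0,1\}$, with coordinates $(u,z)$, by
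$$
Q_ng=(nh)^{-1}\sum_{i=1}^nK(U_i)g(U_i,Z_i).
$$
Let $Q$ be the product of $f(x)K(u)\,du$ and the Bernoulli$(\pi_0)$ law. A change of variable shows that $EQ_ng\to Qg$ for each fixed bounded $g$.

Put $\rho=n^{-1/2}h^{-1}$ and $\eta=h^r+\rho$. For nonrandom $g$, possibly depending on $n$, (A.2) gives
$$
Q_ng=EQ_ng+O_p(\rho\sup|g|). \tag{A.3}
$$
Because $D(hu)=O(h^r)$, it follows that for uniformly bounded nonrandom functions $g_n$,
$$
Q_n[g_n(u)\{z-\ell(hu)\}]=O_p(\eta). \tag{A.4}
$$

We shall show that both estimators satisfy
$$
\check\pi-\pi_0=Q_n[\omega_n(u)\{z-\ell(hu)\}]+O_p(\eta^2). \tag{A.5}
$$
This remainder is negligible. Indeed, $2r>r_1$, and $\rho^2=(nh)^{-1/2}(nh^3)^{-1/2}$ with $nh^3\to\infty$ by C4. Hence $\eta^2=o\{h^{r_1}+(nh)^{-1/2}\}$.

### A.2 The Local Logistic Estimator

In terms of $a_j=h^{j-1}\theta_j$, criterion (1) is proportional to
$$
M_n(a)=\tfrac12Q_n\{z-\Lambda(a^Tv)\}^2 .
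$$
Let $\hat a$ and $a^0$ correspond to $\hat\theta$ and $\theta^0$. Then $a^0\to a^*\equiv\Lambda^{-1}(\pi_0)e_1$.

*Consistency.* Let $A_n=\{a:M_n(a)\le M_n(a^*)\}$. We claim that $\sup_{a\in A_n}|a-a^*|\to0$ in probability.

By (A.3), every subsequence has a further subsequence along which all moments of $Q_n$ converge almost surely to those of $Q$. By compactness of the support, $Q_n\to Q$ weakly along it. Fix such an outcome and take any $a_n\in A_n$. From any subsequence we can extract one along which either

- $a_n\to a$, in which case we put $g=\Lambda(a^Tv)$; or
- $|a_n|\to\infty$ and $a_n/|a_n|\to a\ne0$, in which case we put $g=I(a^Tv>0)$.

A nonzero polynomial has finitely many zeros. So in both cases $g$ is continuous off a finite set of values of $u$, and $\Lambda(a_n^Tv)\to g$ uniformly outside any neighborhood of that set. The set is $Q$-null and all these functions lie in $[0,1]$. Therefore
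$$
0\ge2\{M_n(a_n)-M_n(a^*)\}\to Q\{(z-g)^2-(z-\pi_0)^2\}=f(x)\int(g-\pi_0)^2K .
$$
Thus $g=\pi_0$ almost everywhere on an interval. This excludes the second case and forces $a=a^*$ in the first, proving the claim.

With probability tending to 1, then, $A_n$ is compact and a minimizer exists. Every minimizer lies in $A_n$, so $\hat a-a^0=o_p(1)$.

*Linearization.* Put $W=\ell(1-\ell)$ and $\psi(t)=W(t)^2f(x+t)$. Since $\Lambda'=\Lambda(1-\Lambda)$, (A.3) and (A.4) give
$$
s_n\equiv-\nabla M_n(a^0)=Q_n[vW(hu)\{z-\ell(hu)\}]=O_p(\eta),
$$
$$
\nabla^2M_n(a^0)=Q_n\big(vv^T[W(hu)^2-\Lambda''(v^Ta^0)\{z-\ell(hu)\}]\big)=H_n+O_p(\eta).
$$
Here $H_n=\int vv^T\psi(hu)K(u)\,du$ converges to the positive definite matrix $\psi(0)S$.

The third derivatives of $M_n$ are bounded everywhere by $CQ_n1=O_p(1)$. Expanding $\nabla M_n(\hat a)=0$ about $a^0$, we obtain
$$
s_n=\{H_n+O_p(\eta+|\hat a-a^0|)\}(\hat a-a^0).
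$$
By consistency this gives first $\hat a-a^0=O_p(\eta)$, and then $\hat a-a^0=H_n^{-1}s_n+O_p(\eta^2)$. Finally,
$$
\hat\pi-\pi_0=\Lambda(\hat a_1)-\Lambda(a_1^0)=W(0)e_1^TH_n^{-1}s_n+O_p(\eta^2).
$$
This is (A.5), with
$$
\omega_n(u)=W(0)W(hu)k_n(u),\qquad k_n(u)=e_1^TH_n^{-1}v(u). \tag{A.6}
$$
Uniformly on the support of $K$, $k_n\to k/\psi(0)$ and hence $\omega_n\to k/f(x)$.

### A.3 The Adjusted Nadaraya–Watson Estimator

Put $J(u)=uK(u)$ and $w_\lambda=1/(1+\lambda J)$, for $|\lambda|\le(2\sup|J|)^{-1}$. On this interval $\frac23\le w_\lambda\le2$, and $F_n(\lambda)=Q_n(uw_\lambda)$ satisfies
$$
F_n'(\lambda)=-Q_n(u^2Kw_\lambda^2)\le-\tfrac49Q_n(u^2K).
$$
Now $Q(u^2K)>0$. So the slopes of $EF_n$ (for large $n$) and of $F_n$ (with probability tending to 1) lie below a fixed negative constant. Since $EF_n(0)\to f(x)\int uK=0$, the function $EF_n$ has a nonrandom zero $\lambda_n\to0$. Since $F_n(\lambda_n)=O_p(\rho)$ by (A.3), with probability tending to 1 the function $F_n$ has a zero $\hat\lambda=\lambda_n+O_p(\rho)$.

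The positive numbers $p_i=w_{\hat\lambda}(U_i)/n$ satisfy $\sum p_iJ(U_i)=0$, and so $\sum p_i=\sum p_i\{1+\hat\lambda J(U_i)\}=1$. Any feasible weights $p_i'$ satisfy
$$
n^{-1}\sum p_i'/p_i=\sum p_i'\{1+\hat\lambda J(U_i)\}=1 .
$$
By the inequality of arithmetic and geometric means, the $p_i$ uniquely maximize the product, and so they are the weights in (2).

Because $\ell$ is linear and $Q_n(uw_{\hat\lambda})=0$,
$$
\tilde\pi-\pi_0=G_n(\hat\lambda)/Q_nw_{\hat\lambda},\qquad G_n(\lambda)=Q_n[w_\lambda\{z-\ell(hu)\}].
$$
By (A.4), both $G_n(\lambda_n)$ and $G_n'(\lambda_n)$ are $O_p(\eta)$. Also $\sup|G_n''|\le CQ_n1=O_p(1)$. Hence $G_n(\hat\lambda)=G_n(\lambda_n)+O_p(\eta^2)$. By (A.3) and the bound on $\hat\lambda-\lambda_n$, the denominator is $EQ_nw_{\lambda_n}+O_p(\rho)$. This proves (A.5), with
$$
\omega_n=w_{\lambda_n}/EQ_nw_{\lambda_n}. \tag{A.7}
$$
These functions converge uniformly to $1/f(x)=k/f(x)$.

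### A.4 Normal Approximation

By (A.3), $Q_n\{\omega_nD(hu)\}=b_n+O_p(h^r\rho)$. So (A.5) becomes
$$
\check\pi-\pi_0=(nh)^{-1}\sum_{i=1}^n\xi_i+b_n+O_p(\eta^2). \tag{A.8}
$$
The $\xi_i$ are centered and uniformly bounded, so $|\gamma_j|\le Cj^{-6}$ for $j\ge1$, by (A.1). Consequently $h\sigma_n^2=O(1)$ and, uniformly in $l$ and $n$,
$$
\operatorname{var}(\xi_1+\cdots+\xi_l)=lh\sigma_n^2+O(1). \tag{A.9}
$$
Letting $l\to\infty$ shows that $\sigma_n^2\ge0$.

By C4, $nh\ge n^{3/4}/C$. Divide $\{1,\ldots,n\}$ into $\nu=\lfloor n/(l_1+l_2)\rfloor=O(n^{.63})$ blocks of length $l_1=\lfloor n^{.37}\rfloor$, each followed by a gap of length $l_2=\lfloor n^{.11}\rfloor$, and a final remainder. We make three observations.

1. Only $O(n^{.74})=o(nh)$ indices lie outside the blocks. By (A.2), they contribute $o_p\{(nh)^{1/2}\}$ to $\sum\xi_i$.
2. By repeated use of (A.1), the characteristic function of the sum over all blocks differs from that for independent blocks by at most $16\nu\beta(l_2)=O(n^{.63-.66})\to0$.
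3. Each block sum is bounded by $Cn^{.37}=o\{(nh)^{1/2}\}$. By (A.9), the block variances add to $nh\sigma_n^2+O(n^{.74})=nh\{\sigma_n^2+o(1)\}$.

Put $T_n=(nh)^{-1/2}\sum\xi_i/(1+\sigma_n)$. Along any subsequence on which $\sigma_n/(1+\sigma_n)$ converges, to $s$ say, we conclude that $T_n\to N(0,s^2)$ in distribution. This follows from Lindeberg's theorem if $s>0$, and from Chebyshev's inequality if $s=0$.

To obtain an exactly normal $N_n$, let $q_n$ be the quantile function of $T_n$. Write $T_n=q_n(V_n)$ with $V_n$ uniform on $(0,1)$, randomizing at atoms, and set $N_n=\Phi^{-1}(V_n)$, where $\Phi$ is the standard normal distribution function. Along the subsequence, $q_n\to s\Phi^{-1}$ pointwise, and so
$$
T_n-\sigma_nN_n/(1+\sigma_n)\to0
$$
in probability. Every subsequence contains one of this kind, so the convergence holds along the full sequence. Together with (A.8), this proves (5). ∎

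### A.5 Evaluation of the Constants

*Variance.* We have
$$
h^{-1}\gamma_0=\int K^2\omega_n^2\,P(hu)\{1-P(hu)\}f(x+hu)\,du\to\sigma^2 .
$$
For $j\ge1$,
$$
|\gamma_j|\le C\min\{\chi(Ch),j^{-6}\}\le C\chi(Ch)^{4/5}j^{-6/5}.
$$
Under C5 these terms sum to $o(h)$, so $\sigma_n\to\sigma$.

*Bias for even $r$.* Inserting $D(hu)=d_rh^ru^r+o(h^r)$ in (4) gives $b_n=h^rd_rm_r+o(h^r)$. This proves part a.

*Bias for odd $r$.* Write $D(t)/W(t)=c_rt^r+c_{r+1}t^{r+1}+o(|t|^{r+1})$. By (4) and (A.6),
$$
b_n=W(0)\{c_rh^rI_n+c_{r+1}m_{r+1}h^{r+1}\}+o(h^{r+1}),\qquad I_n=\int u^rk_n(u)\psi(hu)K(u)\,du .
$$
The definitions of $k_n$ and $k$ imply that, for every polynomial $q$ of degree less than $r$,
$$
\int q\,k_n\,\psi(hu)K\,du=\int q\,kK\,du=q(0).
$$

Let $\phi$ be the monic orthogonal polynomial of degree $r$ for the weight $K$. It is odd, so both $\phi-u^r$ and $u\phi-u^{r+1}$ have degree less than $r$ and vanish at $0$. Also $\int\phi k_nK=0$. Hence
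$$
\begin{aligned}
I_n&=\int\phi\,k_n\{\psi(hu)-\psi(0)\}K\,du\\
&=h\frac{\psi'(0)}{\psi(0)}\int u\phi\,kK\,du+o(h)=h\frac{\psi'(0)}{\psi(0)}m_{r+1}+o(h).
\end{aligned}
$$

Put $\zeta=W'(0)/W(0)=(1-2\pi_0)P'(0)/\{\pi_0(1-\pi_0)\}$. Then
$$
W(0)c_r=d_r,\qquad W(0)c_{r+1}=d_{r+1}-\zeta d_r,\qquad \frac{\psi'(0)}{\psi(0)}=\frac{f'(x)}{f(x)}+2\zeta .
$$
Substitution gives $b_n=h^{r+1}\mu+o(h^{r+1})$ with $\mu$ as in (6). This proves part b. ∎
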